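\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\R}{{\mathbb R}}

\begin{document}

\title[Tensor-vector products for the $M$-tensor equation]{The number of tensor-vector products needed for the extremal nonnegative solutions of the $M$-tensor equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65H10; Secondary 15A69, 65Y20, 68Q17}

\keywords{$M$-tensor; Maximal nonnegative solution; Minimal nonnegative solution; Tensor-vector product; Lower bound; Randomized method.}

\begin{abstract}
We study the worst-case cost of computing the extremal nonnegative solutions of an $M$-tensor equation of order $m\ge 3$ and dimension $n$. The methods considered know the majorization matrix, learn the rest of the tensor from exact tensor-vector products, and may be randomized. They include the splitting iterations of Guo. For the right side vector of ones, approximating the solution within any fixed factor takes exactly $\binom{n+m-2}{m-1}-n$ products, the number that recovers the whole equation. We then fix $m$ and consider tensors $\I-\B$, where $\B\ge 0$ has row sums at most $1/2$. For the same right side and large $n$, an error $\delta\le n^{-n}$ takes $\Theta(\min\{nr,n^{m-1}\})$ products, where $r=\ln\ln(1/\delta)/\ln n$. The number is $(1+o(1))nr$ when $r\to\infty$ and $r=o(n^{m-2})$. If the right side has zero elements and one negative element, then even an error below $1/8$ in the maximal solution takes $\Omega(n^2/\ln n)$ products. For $m=3$ this is optimal up to the logarithm.
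\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

Let $\A=(a_{i_1\ldots i_m})$ be a real tensor of order $m\ge 3$ and dimension $n\ge 2$, and put $d=m-1$. This paper is about the cost of solving
\begin{equation}\label{Teq}
\A x^{d}=b, \qquad (\A x^{d})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.
\end{equation}
An evaluation of $\A x^d$ is called a \emph{product}. We write $e$ for the vector of ones, $x^{[d]}$ for the vector with elements $x_i^d$, $x_J$ for the subvector with indices in $J$, and $\I$ for the identity tensor. Inequalities are elementwise. The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. The majorization matrix $M$ of $\A$ has $(i,j)$ element $a_{ij\ldots j}$. A monomial of degree $d$ is \emph{mixed} if it is not of the form $x_j^d$. The number of mixed monomials is
$$
N_n=\binom{n+m-2}{m-1}-n.
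$$

A $Z$-tensor is a tensor with no positive off-diagonal element. It is a nonsingular $M$-tensor exactly when $\A x^d>0$ for some $x>0$ \cite{DQW13}. In that case, for $b>0$, equation \eqref{Teq} has exactly one nonnegative solution; see \cite{DW16} and \cite[Corollary 3]{G22}. We call $\A$ \emph{dominant} if
$$
\A=\I-\B,\qquad \B\ge 0,\qquad \B e^d\le e/2 .
$$
A dominant tensor is a nonsingular $M$-tensor.

When $\A$ is a nonsingular $M$-tensor and $b\ge 0$, there are a minimal \cite{LQX17} and a maximal \cite{LGW20} nonnegative solution. The maximal one also exists for any other $b$ for which there is a nonnegative solution. Guo \cite{G22} showed that these extremal solutions are the limits, for suitable starting vectors, of iterations that can be written as
\begin{equation}\label{iter}
Px_{k+1}^{[d]}=Px_k^{[d]}-\A x_k^d+b .
\end{equation}
Here $P\ge M$ is a nonsingular $M$-matrix. Each step uses one product. Guo ends by asking for methods that reach the extremal solutions faster without much more work per step. He also points out two solvability questions that may be hard to decide \cite[Remarks 4 and 5]{G22}. Quadratically convergent methods are available under various assumptions \cite{HLQZ18,LXG21}, but they use a Jacobian matrix in each step.

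We determine how much can be gained when work is measured in products. The following class contains \eqref{iter} and its Anderson accelerations, as well as Broyden's method and Newton's method with difference quotients.

\begin{definition}
A \emph{method with $q$ products} is given $m$, $n$, $b$ and $M$. It chooses $q$ vectors $x\in\R^n$ one after another, receives $\A x^d$ exactly for each of them, and returns an output. Each vector, and the output, may be any Borel function of the information received so far and of a random seed. The method \emph{solves} a problem if, for every instance, its output is correct with probability at least $2/3$.
\end{definition}

Thus arithmetic and storage are free. One source of difficulty for such methods is shown by a small example.

\begin{example}\label{ex1}
Let $p\ge 1$ and $|\epsilon|<1$. Consider the equation $x_1^d=1+\epsilon$ together with
\begin{equation}\label{chain}
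w_1^d-\tfrac12x_1^d=-\tfrac12,\qquad w_j^d-\tfrac12x_1^{d-1}w_{j-1}=0\quad (2\le j\le p).
\end{equation}
The coefficient tensor is dominant. There is no nonnegative solution for $\epsilon<0$, and exactly one for $\epsilon\ge 0$. For $\epsilon=0$ it has $w_p=0$. For $\epsilon>0$ we have $w_1=(\epsilon/2)^{1/d}$ and $w_j\ge (w_{j-1}/2)^{1/d}$, so $w_j\ge \frac12\epsilon^{1/d^j}$ by induction. In particular, $w_p\ge 1/4$ for $\epsilon=2^{-d^p}$. One digit of $w_p$ therefore depends on exponentially many digits of $x_1$.
\end{example}

The closest earlier results concern linear systems. Lower bounds on the number of matrix-vector products are given in \cite{NY83} for deterministic methods and in \cite{BHSW20,DEM26} for randomized ones. In particular, Derezi\'nski, Epperly and Meyer \cite[Theorem 1.2]{DEM26} prove that all $n$ products are needed for a general linear system when products with the transpose are not available. For smooth scalar equations, Brent, Winograd and Wolfe \cite{BWW73} found the largest possible order of convergence. Arguments of that kind use perturbations from an infinite-dimensional class of functions. They do not apply to \eqref{Teq}, which is determined by finitely many evaluations. We know of no earlier lower bound for \eqref{Teq} that grows faster than $n$.

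In Section \ref{sec2} we show that exactly $N_n$ products are needed to approximate the solution for $b=e$ within a fixed factor, when all nonsingular $M$-tensors are allowed. We also treat the two solvability questions. In Section \ref{sec3} we consider dominant tensors with $b=e$ and $m$ fixed. We find the order of the number of products for every error $\delta\le n^{-n}$, and its leading constant in a range of $\delta$. For $b=e$ the two extremal solutions coincide, so these lower bounds apply to methods for either one. In Section \ref{sec4} we allow a negative element in $b$ and prove that $\Omega(n^2/\ln n)$ products are needed for an error below $1/8$ in the maximal solution, even for dominant tensors. Section \ref{sec5} concludes the paper.

\section{Problems that require recovery of the whole equation}
\label{sec2}

All our lower bounds use a random tensor with a prescribed random solution. Conditioning a Gaussian matrix on adaptively chosen products is a standard device for matrix problems \cite{BHSW20,SER18}. Here we also have to follow the conditional distribution of the solution.

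Let $\psi(x)\in\R^N$ be a vector of $N\ge 1$ distinct mixed monomials of degree $d$. Let $\alpha\in\{1/4,1\}$ and $\Lambda=11n^{m/2}$, and let $E$ be the $n\times N$ matrix of ones. For $G\in\R^{n\times N}$, define a tensor $\A_G$, symmetric in its last $d$ indices, by
$$
\A_Gx^d=x^{[d]}-\frac{\alpha}{N}\Big(E+\frac{G}{\Lambda}\Big)\psi(x).
$$
Its majorization matrix is $I$. We call $G$ \emph{admissible} if $\|G\|\le\Lambda$. Then $\A_G=\I-\B$ with $\B\ge 0$ and $\B e^d\le 2\alpha e$, so $\A_G$ is dominant if $\alpha=1/4$.

For $\beta\in\R$, the equation $\A_Gx^d=\beta e$ is equivalent to $G\psi(x)=h(x,\beta)$, where
$$
h(x,\beta)=\frac{N\Lambda}{\alpha}\big(x^{[d]}-\beta e\big)-\Lambda E\psi(x).
$$
Put $\beta_0=1-\alpha$, so that $h(e,\beta_0)=0$. Since $N\le n^d$, there is a number $D=n^{C_1}\ge 1$, with $C_1$ depending only on $m$, such that
\begin{equation}\label{lip}
\|\psi(x)-\psi(x')\|+\|h(x,\beta)-h(x',\beta')\|\le D\big(\|x-x'\|_\infty+|\beta-\beta'|\big)
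\end{equation}
for $x,x'\in[0,2]^n$ and $\beta,\beta'\in\R$. Let
$$
X=\{x\in\R^n \ | \ x_1=1,\ \|x-e\|_\infty\le 1/(4D)\},
$$
with $(n-1)$-dimensional Lebesgue measure. We always assume $|\beta-\beta_0|\le 1/(4D)$. For $x\in X$ we then have $x>0$, $\|\psi(x)\|\ge 3/4$ and $\|h(x,\beta)\|\le 1/2$.

We define a distribution $\mu_\beta$ of pairs $(\xi,G)$. First choose $\xi\in X$ with density $f_0(\cdot,\beta)/Z_\beta$, where
$$
f_0(x,\beta)=\|\psi(x)\|^{-n}\exp\Big(-\frac{\|h(x,\beta)\|^2}{2\|\psi(x)\|^2}\Big),\qquad Z_\beta=\int_Xf_0(x,\beta)\,dx .
$$
Then let $G$ be a standard Gaussian matrix conditioned on $G\psi(\xi)=h(\xi,\beta)$. Explicitly, with $\psi=\psi(\xi)$ and an independent standard Gaussian matrix $\tilde G$,
$$
G=\frac{h(\xi,\beta)\psi^T}{\|\psi\|^2}+\tilde G\Big(I-\frac{\psi\psi^T}{\|\psi\|^2}\Big).
$$
By construction,
\begin{equation}\label{plant}
\A_G\xi^d=\beta e,\qquad \xi>0,\qquad \xi_1=1 .
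\end{equation}
Also $\|G\|\le 1+\|\tilde G\|_F$, and $\|\tilde G\|_F^2$ has mean $nN\le n^m$. By Markov's inequality, $G$ is admissible with probability at least $0.99$.

We will use the following observation several times. Suppose that, for admissible $G$, the correct outputs lie in a set $S$ under $\mu_\beta$ and outside $S$ under $\mu_{\beta'}$. A method that solves the problem has its output in $S$ with probability at least $0.66$ in the first case and at most $0.34$ in the second. Hence the total variation distance $\Delta(\beta,\beta')$ between the two distributions of its output satisfies
\begin{equation}\label{sep}
\Delta(\beta,\beta')>1/4 .
\end{equation}

Now fix $b$, a method with $q<N$ products, and its seed. The product $\A_Gx^d$ is determined by $x$ and $G\psi(x)$. Apply the Gram--Schmidt process to the successive vectors $\psi(x)$, taking some new unit vector whenever there is a linear dependence. We may thus assume that the method receives
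$$
y_t=Gv_t,\qquad t=1,\ldots,q,
$$
where $v_1,\ldots,v_q$ are orthonormal and $v_t$ is a Borel function of $y_1,\ldots,y_{t-1}$. Put
$$
\Pi_t=\sum_{j\le t}v_jv_j^T,\qquad Y_t=\sum_{j\le t}y_jv_j^T=G\Pi_t,\qquad \sigma_t(x)=\|(I-\Pi_t)\psi(x)\|,
$$
and
$$
f_t(x,\beta)=\sigma_t(x)^{-n}\exp\Big(-\frac{\|h(x,\beta)-Y_t\psi(x)\|^2}{2\sigma_t(x)^2}\Big),
$$
with $f_t=0$ where $\sigma_t=0$. The number $\sigma_t(x)$ measures how much of $G\psi(x)$ is left undetermined by the first $t$ products. Let $\varphi$ be the standard Gaussian density on $\R^n$.

\begin{lem}\label{lemdens}
Under $\mu_\beta$, for $0\le t\le q$, the joint density of $(\xi,y_1,\ldots,y_t)$ is
$$
Z_\beta^{-1}f_t(x,\beta)\varphi(y_1)\cdots\varphi(y_t).
$$
\end{lem}

\begin{proof}
This is the definition for $t=0$. Suppose it holds for $t-1$. The monomials in $\psi$ remain linearly independent on $X$, and $\Pi_t\ne I$. So, for fixed $y_1,\ldots,y_{t-1}$, the function $\sigma_t^2$ is a nonzero polynomial on $X$. By the induction hypothesis, $\sigma_t(\xi)>0$ almost surely.

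Given $\xi=x$ and $y_1,\ldots,y_{t-1}$, the matrix $G$ is a standard Gaussian matrix conditioned on $Gv_j=y_j$ ($j<t$) and on $G\psi(x)=h(x,\beta)$. The adaptive choice of $v_j$ has no effect on this, because $v_j$ is determined by the earlier answers. Impose at first only the conditions $Gv_j=y_j$ ($j<t$). Then $Gv_t$ has density $\varphi$, and $G\psi(x)$ is Gaussian with mean $Y_{t-1}\psi(x)$ and covariance $\sigma_{t-1}(x)^2I$. If $Gv_t=y_t$ is imposed as well, the mean and covariance become $Y_t\psi(x)$ and $\sigma_t(x)^2I$. By Bayes' formula, the density of $y_t$ given $\xi=x,y_1,\ldots,y_{t-1}$ is $\varphi(y_t)f_t(x,\beta)/f_{t-1}(x,\beta)$. The claim for $t$ follows.
\end{proof}

\begin{thm}\label{thmexact}
Let $m\ge 3$ and $n\ge 2$. For each of the following two problems, the least number of products with which a method can solve it is exactly $N_n$.
\begin{enumerate}
\item Given a nonsingular $M$-tensor $\A$, approximate the first element of the nonnegative solution of $\A x^d=e$ within a prescribed factor $\lambda\ge 1$.
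\item Given a $Z$-tensor $\A$, decide whether $\A x^d=e$ has a nonnegative solution.
\end{enumerate}
For $n\ge 3$, the least number is between $N_{n-1}$ and $N_n$ for the following problem.
\begin{enumerate}
\item[(3)] Given a dominant tensor $\A$, decide whether \eqref{Teq} has a nonnegative solution for $b=[\frac34,\ldots,\frac34,-\frac12]^T$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\psi$ list all mixed monomials. For any tensor, $\A x^d-Mx^{[d]}=H\psi(x)$ for some matrix $H$. Products at $N_n$ points whose images under $\psi$ form a basis determine $H$, and hence the equation. This proves the upper bounds.

Consider a method with $q<N_n$ products. For each seed, the density in Lemma \ref{lemdens} is pointwise continuous in $\beta$. By Scheff\'e's lemma it is also continuous in $\beta$ in the $L^1$ norm. The output is a function of $y_1,\ldots,y_q$ and the seed. Averaging over the seed and using dominated convergence, we get $\Delta(\beta,\beta')\to 0$ as $\beta,\beta'\to\beta_0$. It is therefore enough to find, for each problem, values $\beta,\beta'$ arbitrarily near $\beta_0$ for which \eqref{sep} must hold. Let $G$ be admissible.

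For (1), take $\alpha=1$, so $\beta_0=0$. If $\beta>0$, then \eqref{plant} shows that $\A_G$ is a nonsingular $M$-tensor and that the solution is $\beta^{-1/d}\xi$, with first element $\beta^{-1/d}$. For $\beta'=(2\lambda^2)^{-d}\beta$, no number is a correct output for both $\beta$ and $\beta'$.

For (2), take $\alpha=1$, $\beta>0$ and $\beta'=-\beta$. Under $\mu_\beta$ there is a solution, as just shown. Suppose that there is a solution $x\ge 0$ under $\mu_{\beta'}$. Let $\theta=\min_jx_j/\xi_j\ge 0$, attained at $j=i$. Since $x\ge\theta\xi$ with equality in element $i$,
$$
1=(\A_Gx^d)_i\le\theta^d(\A_G\xi^d)_i=\theta^d\beta'\le 0,
$$
which is impossible.

For (3), apply the same argument in dimension $n-1$, with $q<N_{n-1}$ and $\alpha=1/4$. Append the equation $w_1^d-\frac12x_1^d=-\frac12$ to $\A_Gx^d=\frac34e$. The enlarged tensor is dominant, its majorization matrix does not depend on $G$, and a product with it can be formed from one product with $\A_G$. The first $n-1$ equations force $x_1^d=3/(4\beta)$. So there is a nonnegative solution if and only if $\beta\le 3/4=\beta_0$, and we take $\beta<\beta_0<\beta'$.
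\end{proof}

\begin{remark}
By \cite[Theorems 1 and 5]{G22}, problems (2) and (3) ask whether the sets $\{x\ge 0 \ | \ \A x^d\ge b\}$ and $\{x\ge 0 \ | \ \A x^d\le b\}$, respectively, are nonempty. These are the questions in \cite[Remarks 4 and 5]{G22}.
\end{remark}

\section{The number of products for a prescribed accuracy}
\label{sec3}

The instances in Theorem \ref{thmexact} are arbitrarily close to being singular or unsolvable. To treat dominant tensors at a given accuracy, we need to know how fast $\sigma_t(\xi)$ can decrease. We will show that a group of almost $n$ products multiplies our bound on $\ln(1/\sigma_t(\xi))$ by only $O(n)$. This remains so for $o(n^d)$ products in total.

For fixed $y_1,\ldots,y_t$, call $x\in X$ \emph{regular at time $t$} if
$$
\|Y_t\|\le\Lambda,\qquad \|h(x,\beta_0)-Y_t\psi(x)\|\le\Lambda\sigma_t(x).
$$
Every $x\in X$ is regular at time $0$. Under $\mu_{\beta_0}$ we have $h(\xi,\beta_0)-Y_t\psi(\xi)=G(I-\Pi_t)\psi(\xi)$. So $\xi$ is regular at all times when $G$ is admissible. Put $D_1=100\Lambda^2D$.

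\begin{lem}\label{lemflat}
Let $x$ be regular at time $t$, with $\sigma_t(x)>0$. If $x'\in X$ and $\|x'-x\|_\infty+|\beta-\beta_0|\le\sigma_t(x)/D_1$, then
$$
0.9f_t(x,\beta_0)\le f_t(x',\beta)\le 1.1f_t(x,\beta_0).
$$
\end{lem}

\begin{proof}
Write $\sigma=\sigma_t(x)$, $\sigma'=\sigma_t(x')$, $a=1/(100\Lambda^2)$ and
$$
\omega=\|h(x,\beta_0)-Y_t\psi(x)\|/\sigma,\qquad \omega'=\|h(x',\beta)-Y_t\psi(x')\|/\sigma'.
$$
By \eqref{lip}, $|\sigma'-\sigma|\le a\sigma$ and $|\omega'\sigma'-\omega\sigma|\le 2a\Lambda\sigma$. Since $\omega\le\Lambda$, this gives $|\omega'-\omega|\le 3a\Lambda/(1-a)\le 4a\Lambda$. Therefore
$$
\Big|\ln\frac{f_t(x',\beta)}{f_t(x,\beta_0)}\Big|\le n\Big|\ln\frac{\sigma'}{\sigma}\Big|+\frac{|\omega'^2-\omega^2|}{2}\le 2an+5a\Lambda^2\le 0.06 . \qedhere
$$
\end{proof}

The conditional distribution of $\xi$ is thus spread out on the scale $\sigma_t(\xi)/D_1$. This keeps linear functions of $\xi$ away from zero.

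\begin{lem}\label{lemanti}
Under $\mu_{\beta_0}$, condition on $y_1,\ldots,y_t$. Let $J\subseteq\{2,\ldots,n\}$, and let $\Phi$ be a matrix with $|J|$ columns that is a continuous function of the elements $\xi_j$, $j\notin J$. Let $0<s\le 1$ and $\kappa>0$. Then the conditional probability that
$$
\xi \mbox{ is regular at time } t,\qquad \sigma_t(\xi)\ge s,\qquad \|\Phi\xi_J\|<\kappa s\|\Phi\|_F
$$
is at most $3\sqrt n D_1\kappa$.
\end{lem}

\begin{proof}
By Lemma \ref{lemdens}, the conditional density of $\xi$ is proportional to $f_t(\cdot,\beta_0)$. Condition further on $\xi_j$, $j\notin J$. This fixes $\Phi$, and we may assume $\Phi\ne 0$. Choose $i\in J$ whose column in $\Phi$ has norm at least $\|\Phi\|_F/\sqrt n$, and condition on all elements of $\xi$ except $\xi_i$.

The element $\xi_i$ ranges over an interval of length $1/(2D)$. Consider a point of this interval at which the first two conditions hold. By Lemma \ref{lemflat}, the density of $\xi_i$ is at least $0.9$ times its value at that point throughout a subinterval of length $s/D_1$. Its value at the point is therefore at most $D_1/(0.9s)$. The third condition confines $\xi_i$ to an interval of length at most $2\sqrt n\kappa s$. Multiplying the two bounds gives the result.
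\end{proof}

The next lemma deals with the fixed degree. It says that, away from a thin slab of vectors $g\in\R^K$, fewer than $Kk$ measurements cannot nearly determine $k$ dimensions of the space $g\otimes\R^{L+k}$.

\begin{lem}\label{lemdim}
Let $K,k,L$ be positive integers and $\gamma>0$. Let $\Pi$ be an orthogonal projector on $\R^K\otimes\R^{L+k}$ of rank less than $Kk$. Let $\Gamma\subset\R^K$ be a compact set such that, for each $g\in\Gamma$, the map $z\mapsto(I-\Pi)(g\otimes z)$ has at most $L$ singular values greater than $\gamma$. Then there is a unit vector $c$ with $|c^Tg|\le K\gamma$ for all $g\in\Gamma$.
\end{lem}

\begin{proof}
We may assume that $\Gamma$ spans $\R^K$. As in the construction of an Auerbach basis, choose $g_1,\ldots,g_K\in\Gamma$ so that $W=[g_1,\ldots,g_K]$ has the largest possible $|\det W|$. By Cramer's rule, every $g\in\Gamma$ equals $Wa$ with $\|a\|_\infty\le 1$. Let $\nu$ be the smallest singular value of $W$, and let $c$ be a unit vector with $\|W^Tc\|=\nu$. Then $|c^Tg|\le\sqrt K\nu$ on $\Gamma$.

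For each $j$ there is a $k$-dimensional subspace $V_j$ on which $\|(I-\Pi)(g_j\otimes z)\|\le\gamma\|z\|$. Since $\Pi$ has rank less than $Kk$, there are $z_j\in V_j$, not all zero, such that $w=\sum_jg_j\otimes z_j$ satisfies $\Pi w=0$. Then
$$
\nu\Big(\sum_j\|z_j\|^2\Big)^{1/2}\le\|w\|=\|(I-\Pi)w\|\le\gamma\sqrt K\Big(\sum_j\|z_j\|^2\Big)^{1/2}.
$$
So $\nu\le\sqrt K\gamma$, as required.
\end{proof}

We now make a particular choice of $\psi$. Let $k,L,T$ be positive integers with
\begin{equation}\label{par}
L+dk<n,\qquad TL<k^d .
\end{equation}
Choose disjoint sets $J_1,\ldots,J_d\subseteq\{2,\ldots,n\}$, the first $d-1$ of size $k$ and the last of size $L+k$. Put $K=k^{d-1}$ and
\begin{equation}\label{psi}
g(x)=x_{J_1}\otimes\cdots\otimes x_{J_{d-1}}\in\R^K,\qquad \psi(x)=g(x)\otimes x_{J_d}.
\end{equation}
Then $N=K(L+k)>TL$.

\begin{thm}\label{thmcore}
There is a constant $C\ge 1$, depending only on $m$, with the following property. Assume \eqref{par} and \eqref{psi}, and let
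$$
|\beta-\beta_0|\le n^{-C(2dL)^T}.
$$
Then $\Delta(\beta,\beta_0)\le 1/4$ for every method with $TL$ products.
\end{thm}

\begin{proof}
It is enough to prove this for a fixed seed. We work under $\mu_{\beta_0}$. Put
$$
\kappa=\frac{1}{300dn^{d+1}D_1},\qquad s_0=\frac{\kappa}{2K},\qquad s_i=s_0^{(2dL)^i}.
$$
With this $\kappa$, the probability in Lemma \ref{lemanti} is at most $\eta=1/(100dn^d)$. Note that $\sigma_0(\xi)\ge s_0$. We claim that, for $0\le i<T$,
\begin{equation}\label{phase}
\Pr\big(G \mbox{ admissible},\ \sigma_{iL}(\xi)\ge s_i,\ \sigma_{(i+1)L}(\xi)<s_{i+1}\big)\le(d-1+L)\eta .
\end{equation}
To prove the claim, put $t_0=iL$, $s=s_i$ and $\gamma=(\kappa s)^{d-1}/(2K)$. Let $S_t(g)$ be the matrix of $z\mapsto(I-\Pi_t)(g\otimes z)$. We argue within the event that $G$ is admissible and $\sigma_{t_0}(\xi)\ge s$, and discard $d-1+L$ events of probability at most $\eta$ each.

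First fix $y_1,\ldots,y_{t_0}$. Let $\Gamma$ be the set of those $g\in g(X)$ for which $S_{t_0}(g)$ has at most $L$ singular values greater than $\gamma$. This set is compact and $t_0<Kk$, so Lemma \ref{lemdim} gives a unit vector $c$ with $|c^Tg|\le K\gamma$ on $\Gamma$. Regard $c_0=c$ as an array with $d-1$ indices, and let $c_j$ be the contraction of $c_{j-1}$ with $\xi_{J_j}$ in its first index. Then $c_j=\Phi\xi_{J_j}$, where $\Phi$ depends only on $\xi_{J_1},\ldots,\xi_{J_{j-1}}$ and $\|\Phi\|_F=\|c_{j-1}\|_F$. By Lemma \ref{lemanti}, after discarding $d-1$ events we have $\|c_j\|_F\ge\kappa s\|c_{j-1}\|_F$ for $1\le j\le d-1$. Hence
$$
|c^Tg(\xi)|\ge(\kappa s)^{d-1}>K\gamma .
$$
So $g(\xi)\notin\Gamma$, and $S_{t_0}(g(\xi))$ has at least $L+1$ singular values greater than $\gamma$.

Next let $t_0\le t<t_0+L$. The matrix $\Phi=S_{t+1}(g(\xi))$ differs from $S_{t_0}(g(\xi))$ by a matrix of rank at most $L$, so $\|\Phi\|_F>\gamma$. The vector $v_{t+1}$ is determined by $y_1,\ldots,y_t$. Given these answers, $\Phi$ is thus a continuous function of the elements of $\xi$ outside $J_d$. Also $\sigma_{t+1}(\xi)=\|\Phi\xi_{J_d}\|$. Apply Lemma \ref{lemanti} at time $t$, with $s(\kappa\gamma)^{t-t_0}$ in place of $s$. After discarding one more event,
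$$
\sigma_t(\xi)\ge s(\kappa\gamma)^{t-t_0}\quad\mbox{implies}\quad\sigma_{t+1}(\xi)\ge s(\kappa\gamma)^{t+1-t_0}.
$$
Since $s\le\kappa/(2K)$, we have $\kappa\gamma\ge s^{2d-1}$. After $L$ steps we obtain
$$
\sigma_{t_0+L}(\xi)\ge s^{1+(2d-1)L}\ge s^{2dL}=s_{i+1}.
$$
This proves \eqref{phase}.

Now $T(d-1+L)\eta\le dTL\eta\le 0.01$. So the event $\mathcal E$ that $\xi$ is regular at time $TL$ and $\sigma_{TL}(\xi)\ge s_T$ has probability at least $0.98$. Both $1/s_0$ and $D_1$ are bounded by a power of $n$ whose exponent depends only on $m$. We can therefore choose $C$ so that the hypothesis gives $|\beta-\beta_0|\le s_T/D_1$.

By Lemma \ref{lemflat} at time $0$, $Z_\beta\le 1.1Z_{\beta_0}$. By the same lemma at time $TL$, $f_{TL}(\xi,\beta)\ge 0.9f_{TL}(\xi,\beta_0)$ on $\mathcal E$. On $\mathcal E$, the density in Lemma \ref{lemdens} for $\beta$ is thus at least $9/11$ times the density for $\beta_0$. The total variation distance between the two distributions is at most $1-0.98\cdot 9/11<1/4$. The same bound holds for the output.
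\end{proof}

Let $q(n,\delta)$ be the least number of products with which a method can solve the following problem: given a dominant tensor $\A$, find the nonnegative solution of $\A x^d=e$ with error at most $\delta$ in the maximum norm.

\begin{thm}\label{thmcount}
Fix $m\ge 3$ and put $r=\ln\ln(1/\delta)/\ln n$. There are positive constants $c_1,c_2,n_0,\delta_0$, depending only on $m$, such that the following hold.
\begin{enumerate}
\item If $n\ge n_0$ and $0<\delta\le n^{-n}$, then
$$
c_1\min\{nr,n^{m-1}\}\le q(n,\delta)\le c_2\min\{nr,n^{m-1}\}.
$$
\item If $n\to\infty$, $r\to\infty$ and $r=o(n^{m-2})$, then
$$
q(n,\delta)=(1+o(1))\,\frac{n\ln\ln(1/\delta)}{\ln n}.
$$
\item If $n^{-n}\le\delta\le\delta_0$, then
$$
c_1\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\le q(n,\delta)\le\log_2(1/\delta).
$$
\end{enumerate}
All upper bounds are achieved by deterministic methods. The one in (3) is achieved by iteration \eqref{iter} with $P=I$ and $x_0=e$.
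\end{thm}

\begin{proof}
We begin with the lower bounds. Take $\alpha=1/4$ and $\beta=\beta_0/(1+\epsilon)$, where $\epsilon=5d\delta\le 1$. Then $|\beta-\beta_0|\le\epsilon$. By \eqref{plant}, the first element of the solution is $\beta_0^{-1/d}$ under $\mu_{\beta_0}$ and $\beta_0^{-1/d}(1+\epsilon)^{1/d}$ under $\mu_\beta$. These numbers differ by at least $\epsilon/(2d)>2\delta$, so \eqref{sep} applies. With $C'=C+1$, Theorem \ref{thmcore} gives
\begin{equation}\label{low}
q(n,\delta)>TL\quad\mbox{if \eqref{par} holds and}\quad\ln(1/\delta)\ge C'(2dL)^T\ln n .
\end{equation}
Since $L<n$, the last condition holds for all
$$
T\le T_0=\Big\lfloor\frac{r\ln n-\ln(C'\ln n)}{\ln(2dn)}\Big\rfloor .
$$
As $n\to\infty$, we have $(1-o(1))r-1\le T_0\le r$, uniformly for $r\ge 1$.

In (1) we have $r\ge 1$. Take $k=\lfloor n/(2d)\rfloor$. If $r\ge 3$, take $L=\lfloor n/4\rfloor$ and $T=\min\{T_0,\lfloor k^d/n\rfloor\}$, and note that $T_0\ge r/2$ for large $n$. If $r<3$, take $T=1$ and $L=\lfloor n/(2dC')\rfloor$, and use $\ln(1/\delta)\ge n\ln n$. In both cases \eqref{low} applies for large $n$ and gives the stated bound.

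For (2), fix $0<\lambda<1/(2d)$ and take $k=\lfloor\lambda n\rfloor$, $L=n-1-dk$ and $T=T_0$. Then $TL\le nr=o(n^d)$, so \eqref{par} holds for large $n$. Thus $q(n,\delta)\ge(1-d\lambda-o(1))nr$, and $\lambda$ can be arbitrarily small.

For (3), put $n'=\lfloor\ln(1/\delta)/\ln\ln(1/\delta)\rfloor$. If $\delta_0$ is small, then $n_0\le n'\le n$ and $\delta\le(n')^{-n'}$. Appending equations $x_i^d=1$ shows that $q(n,\delta)\ge q(n',\delta)$. The bound follows from (1), after decreasing $c_1$.

We turn to the upper bounds. With $x=\exp u$ and all functions taken elementwise, let
$$
F(u)=\frac1d\ln(\B x^d+e).
$$
An evaluation of $F$ takes one product, and iterating $F$ is iteration \eqref{iter} with $P=I$. The map $F$ sends the cube $[0,(\ln 2)/d]^n$ into itself. On this cube $F'(u)$ is nonnegative, with row sums $(\B x^d)_i/((\B x^d)_i+1)\le 1/2$. So $F$ is a contraction there, and its fixed point $u_*$ is the logarithm of the solution. After $q$ steps from $u=0$, the error in $x$ is at most $2^{1/d}2^{-q}(\ln 2)/d\le 2^{-q-1}$. This proves the upper bound in (3).

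For higher accuracy we use Shamanskii's method \cite{S67}, whose efficiency was studied by Brent \cite{B73}. We include the estimate in order to have constants that are uniform over all dominant tensors. The function $dF_i(u)$ is the logarithm of a sum of terms $w_a\exp(a^Tu)$, with $w_a\ge 0$ and $\|a\|_1\le d$. Its second derivative in directions $z,z'$ is the covariance of $a^Tz$ and $a^Tz'$ for probabilities proportional to these terms. Hence
$$
|F_i''(u)[z,z']|\le d\|z\|_\infty\|z'\|_\infty\qquad\mbox{for all } u\in\R^n .
$$
Suppose we know $\bar u$ and $\tau$ with $\|\bar u-u_*\|_\infty\le\tau\le\tau_0=(8dn)^{-2}$. Use $n+1$ products to form the forward difference approximation $H$ to $F'(\bar u)$ with step $\tau$. If $\|u-u_*\|_\infty\le\tau$, then
$$
\|H-F'(u)\|_\infty\le dn\tau/2+2d\tau\le 2dn\tau .
$$
In particular $\|H\|_\infty\le 3/4$ and $\|(I-H)^{-1}\|_\infty\le 4$. The step $u_+=u-(I-H)^{-1}(u-F(u))$ satisfies
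$$
u_+-u_*=(I-H)^{-1}\big(F(u)-F(u_*)-H(u-u_*)\big).
$$
It therefore multiplies the error by at most $8dn\tau\le\tau^{1/2}$. Let $j=\lceil n/\ln n\rceil$. A stage consisting of the formation of $H$ and $2j$ such steps replaces $\tau$ by $\tau^{j+1}$, and uses at most $n+1+2j$ products.

The error bound $\tau_0$ is reached by $O(\ln n)$ iterations of $F$. After a further $\lceil\ln\ln(1/\delta)/\ln(j+1)\rceil$ stages, the error in $u$ is at most $\delta^2$, and the error in $x$ is at most $2\delta^2\le\delta$. Thus
$$
q(n,\delta)\le(1+o(1))\,n(r+1)
$$
as $n\to\infty$, uniformly for $r\ge 1$. Together with $q(n,\delta)\le N_n\le n^{m-1}$, this gives the upper bounds in (1) and (2).
\end{proof}

\section{Right side vectors with a negative element}
\label{sec4}

For a dominant tensor and $b=e$, three steps of \eqref{iter} give an error below $1/8$. The convergence theorem for the maximal solution \cite[Theorem 12]{G22} also covers right sides with negative elements. For these, the same accuracy can be far more expensive.

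\begin{thm}\label{thmneg}
Fix $m\ge 3$. There are $c>0$ and $n_1$ such that, for every $n\ge n_1$, there is a vector $b\in\{\frac34,0,-\frac12\}^n$ with exactly one negative element and the following property. Consider the dominant tensors for which \eqref{Teq} has a nonnegative solution. Any method that solves the problem of finding the maximal nonnegative solution with error less than $1/8$ in the maximum norm needs at least
$$
c\,\frac{n^2}{\ln n}
$$
products. This remains true if the nonnegative solution is known to be unique.
\end{thm}

\begin{proof}
Let $p=\lfloor n/2\rfloor$, $n'=n-p$ and $\epsilon=2^{-d^p}$. We use Theorem \ref{thmcore} in dimension $n'$, with $\alpha=1/4$, $\beta=\beta_0/(1+\epsilon)$ and
$$
k=\Big\lfloor\frac{n'}{2d}\Big\rfloor,\qquad L=\Big\lfloor\frac{n'}{4}\Big\rfloor,\qquad T=\Big\lfloor\frac{p\ln d}{2\ln(2dn)}\Big\rfloor .
$$
Then $TL$ has order $n^2/\ln n$. Since $d\ge 2$, condition \eqref{par} holds for large $n$. Also $(2dL)^T\le d^{p/2}$, so for large $n$
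$$
|\beta-\beta_0|\le 2^{-d^p}\le(n')^{-C(2dL)^T}.
$$

Append the $p$ equations \eqref{chain} to $\A_Gx^d=\frac34e$. The right side and the majorization matrix of the enlarged system do not depend on $G$. A product with its tensor can be formed from one product with $\A_G$. So $\Delta(\beta,\beta_0)\le 1/4$ for every method with $TL$ products.

For admissible $G$, the enlarged tensor is dominant. By \eqref{plant}, the unique nonnegative solution of the first $n'$ equations has $x_1^d=1$ under $\mu_{\beta_0}$ and $x_1^d=1+\epsilon$ under $\mu_\beta$. By Example \ref{ex1}, the whole system has exactly one nonnegative solution. It has $w_p=0$ in the first case and $w_p\ge 1/4$ in the second. A method that solves the problem must therefore satisfy \eqref{sep}, and so it needs more than $TL$ products.
\end{proof}

\begin{remark}
For $m=3$, the equation can be recovered from $n(n-1)/2$ products. Theorem \ref{thmneg} is then optimal up to a factor $O(\ln n)$.
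\end{remark}

\begin{remark}
The proofs of the lower bounds use only that each answer is determined by $Gv$ for one vector $v$ chosen by the method. They therefore remain valid if multiplying a vector by the Jacobian matrix of $x\mapsto\A x^d$, at any point, also counts as one product. In particular, a method that receives a whole Jacobian matrix in each step needs at least $N_n/n$ steps for problems (1) and (2) of Theorem \ref{thmexact}, and at least $cn/\ln n$ steps in Theorem \ref{thmneg}.
\end{remark}

\section{Conclusion}
\label{sec5}

We have determined how far the iterations in \cite{G22} can be improved, in the worst case, by methods that use the majorization matrix and tensor-vector products. Over all nonsingular $M$-tensors, nothing is better than recovering the equation, even for an approximation within a fixed factor. For dominant tensors of fixed order and $b=e$, the simplest iteration is optimal up to a factor $O(\ln\ln(1/\delta))$ for small errors $\delta\ge n^{-n}$. For smaller errors, the cheaper of Shamanskii's method and recovery is optimal up to a constant factor. With zero elements and one negative element in $b$, an error below $1/8$ in the maximal solution already needs $\Omega(n^2/\ln n)$ products.

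These are bounds on the number of products for tensors with real elements. They are not bounds on the arithmetic work of methods that read the elements directly. We have not determined whether the logarithm in Theorem \ref{thmneg} can be removed, or whether the exponent $2$ can be increased when $m\ge 4$.

\end{document}
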